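# The Price of Simplicity in Robust Cloud Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cloud pricing model of Bergemann and Deb (2025), a committed spend mechanism maximizes worst-case profit although it ignores the buyer's demand distribution and meters only total usage. We determine how much each simplification can cost when profit is compared with first-best surplus. Ignoring the distribution multiplies minimax regret by at most $e$, and turns a competitive ratio of $\gamma$ into at most $1+(\gamma-1)e^{\gamma}$. These bounds extend to every convex ambiguity set when quantities are bounded. Neither can be improved. We construct environments, with mean demand per service tending to zero, in which no single tariff asymptotically beats committed spend on either criterion, while menus beat it by exactly these amounts. For every $N$, we also find the largest fraction of committed spend's regret that $N$ contracts can always remove. Metering only total usage is more costly: already with two services it can multiply minimax regret by an unbounded factor, however many contracts are offered.

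**Keywords:** Sequential Screening, Minimax Regret, Competitive Ratio, Cloud Computing, Committed Spend.

**JEL Classification:** D42, D82, D86.

## 1. Introduction

### 1.1. Motivation and Results

A cloud customer signs a contract before learning his needs, but he knows more about their distribution than the provider does. Bergemann and Deb (2025) study a provider who knows only the mean of total demand. They show that she maximizes worst-case profit with a *committed spend mechanism*: a prepaid allowance, usable across services, with further units sold at cost. This mechanism is simple in two ways. It is a single *tariff*, the same for every demand distribution. It is also *pooled*, since the bill depends only on total usage.

The mechanism earns the same profit $\pi^\star$ from every buyer. This is the first-best surplus of a buyer whose demand is certain and equal across services, so no mechanism guarantees more. Other buyers generate more surplus, and the seller receives none of the excess. We ask how much of it she can secure, and whether she must give up simplicity to do so.

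We use two standard measures. *Regret* is the worst-case difference between first-best surplus and profit. The *competitive ratio* is their worst-case quotient.

Our first result converts any sequential screening mechanism into a single tariff. If the mechanism has regret $r$, some tariff has regret at most $er$. If it has competitive ratio $\gamma$, some tariff has ratio at most
$$1+(\gamma-1)e^{\gamma}.$$
The constants do not depend on the number of services, the utility function or the cost. For mechanisms with bounded quantities, they hold for every convex ambiguity set.

Our second result shows that both constants are exact. We construct environments, with small mean demand per service, in which committed spend is asymptotically the best of all tariffs on both criteria. Menus do much better. There are environments where a menu secures half of the surplus and no tariff secures 12%. There are others where a menu secures a quarter and no tariff secures 0.7%. These menus also earn at least $\pi^\star$ from every buyer, so they remain optimal in the sense of Bergemann and Deb.

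The same construction shows how far $N$ contracts can improve on committed spend. They can always reduce its regret to the fraction $(1-1/N)^{N-1}$, and no smaller fraction works in every environment.

Our third result concerns pooling. With two or more services, pooled menus of any size can have regret that is an arbitrarily large multiple of the regret of one tariff that prices services separately.

### 1.2. Related Literature

The closest work is Bergemann and Deb (2025), whose model we adopt. It belongs to the sequential screening literature that follows Courty and Li (2000). Sanguanmoo (2027) considers a maxmin seller of one unit who knows the distribution of values but not how the buyer learns. He gives conditions under which a single option is optimal, and others under which it is dominated. Balseiro, Kim and Russo (2021) show that static mechanisms minimize regret in a broad class of repeated problems where the agent knows his shock distribution and the principal does not. Our seller has moment information. To our knowledge, the worst-case loss from offering a single tariff in that case had not been determined.

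A second literature studies regret and ratios in static pricing. The constant $1/e$ and the logarithmic price distribution come from Bergemann and Schlag (2008), and Eren and Maglaras (2010) treat the ratio. Wang (2025) and van Eck, Kleer and van Leeuwaarden (2026) study finite menus for a single item. Bergemann, Heumann and Morris (2023) use the first-best benchmark in nonlinear pricing. Treating regret and ratios together through affine guarantees follows Anunrojwong, Balseiro and Besbes (2023). Our menus in Theorem 2(i) adapt the random prices of this literature, and two of our integrations are versions of its equal-revenue calculation. The new results are Theorem 1, Theorem 2(ii) and Theorem 3.

Finally, it is well known that maxmin mechanisms can be dominated (Börgers, 2017; Kambhampati, 2026). We measure the size of the available improvement. Our proofs use the convexity of the buyer's payoff in his belief, which is familiar from scoring rules (Savage, 1971). Tang, Tao and Wang (2026) apply that property to pricing with a sample.

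## 2. Model

An *environment* consists of a number of services $K\ge1$, a mean $\lambda\in(0,K)$, a unit cost $c>0$ and a utility function $u:\mathbb R_+\to\mathbb R_+$. The function $u$ is continuous, strictly increasing, strictly concave and differentiable on $(0,\infty)$, with $u'(0)=\infty$ and $u'(\infty)=0$. We write $m=\lambda/K$ and $\mathbf 1=(1,\dots,1)$.

A buyer of type $\theta\in\Theta=[0,1]^K$ who receives $q\in\mathbb R_+^K$ and pays $t$ obtains $\sum_i\theta_iu(q_i)-t$. The seller obtains $t-c\sum_iq_i$. When contracting, the buyer knows only the distribution $F$ of his type. The seller knows only that
$$F\in\mathcal F=\Big\{F:\ \mathbb E_F\sum\nolimits_i\theta_i=\lambda\Big\}.$$

Let $s(z)=\max_{q\ge0}\{zu(q)-cq\}$. First-best surplus is $S(F)=\mathbb E_F\sum_is(\theta_i)$. Since $s$ is strictly convex and $s(0)=0$,
$$\pi^\star:=\min_{\mathcal F}S=Ks(m),\qquad \Delta:=\max_{\mathcal F}S-\pi^\star=\lambda s(1)-\pi^\star>0.$$
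The minimum is attained by the point mass $F_0$ at $m\mathbf 1$.

A *contract* is a Borel map $y=(q,t):\Theta\to\mathbb R_+^K\times\mathbb R$ under which every type is willing to report truthfully. Let $U_y(F)$ and $\Pi_y(F)$ be the expected payoffs of the buyer and the seller. Both are affine in $F$, and
$$U_y(F)+\Pi_y(F)\le S(F).\tag{1}$$
The buyer's realized payoff is nondecreasing in $\theta$ and hence bounded, so $U_y$ is finite.

A *mechanism* assigns a contract $y_F$ to each $F\in\mathcal F$ so that
$$U_{y_F}(F)\ge\max\{0,\ U_{y_G}(F)\}\qquad\text{for all }F,G\in\mathcal F.$$
These are the incentive compatible and individually rational mechanisms of Bergemann and Deb. We write $U(F)=U_{y_F}(F)$ and $\Pi(F)=\Pi_{y_F}(F)$. A *tariff* is a mechanism that uses one contract. A mechanism is *robustly optimal* if $\Pi(F)\ge\pi^\star$ for all $F$.

For $\gamma\ge1$ and $r\in\mathbb R$, a mechanism has *guarantee* $(\gamma,r)$ if
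$$S(F)\le\gamma\,\Pi(F)+r\qquad\text{for all }F\in\mathcal F.$$
Guarantee $(1,r)$ means regret at most $r$, and guarantee $(\gamma,0)$ means competitive ratio at most $\gamma$. Let $R_N$ and $\Gamma_N$ be the infima of regret and competitive ratio over mechanisms with at most $N$ contracts. The case $N=\infty$ imposes no restriction. The committed spend mechanism of Bergemann and Deb has $\Pi\equiv\pi^\star$, so its regret is $\Delta$.

All contracts here are deterministic. The following lemma, which uses the certainty-equivalent argument of Bergemann and Deb, lets us mix them.

**Lemma 1.** *For contracts $y,y'$ and $w\in(0,1)$, there is a contract $y''$ with*
$$U_{y''}=(1-w)U_y+wU_{y'},\qquad \Pi_{y''}\ge(1-w)\Pi_y+w\Pi_{y'}.$$
*Any common bound on the quantities of $y$ and $y'$ also holds for $y''$.*

*Proof.* Set $u(q_i'')=(1-w)u(q_i)+wu(q_i')$ and $t''=(1-w)t+wt'$. The payoff of every type from every report is the corresponding average, so truthful reporting remains optimal. Concavity gives $q_i''\le(1-w)q_i+wq_i'$. ∎

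## 3. The limits of simple mechanisms

Our first result bounds the loss from not asking for $F$.

**Theorem 1.** *In any environment, if some mechanism has guarantee $(\gamma,r)$, then some tariff has guarantee*
$$\big(1+(\gamma-1)e^\gamma,\ e^\gamma r\big).$$
*The same holds with $\mathcal F$ replaced by any nonempty convex set of distributions on $\Theta$, provided the quantities of the given mechanism are uniformly bounded.*

The extension covers, for example, a seller who knows the mean or the marginal distribution of each service. The tariff comes from an existence argument. It need not be pooled or robustly optimal.

To state the matching lower bound, we consider improvements on committed spend of the form
$$\Pi(F)\ \ge\ \pi^\star+\frac{S(F)-\pi^\star-\tau\Delta}{\gamma}\qquad\text{for all }F\in\mathcal F.\tag{2}$$
In words, the seller receives the share $1/\gamma$ of the excess surplus, after a deductible $\tau\Delta$. This is the guarantee $(\gamma,\ \tau\Delta-(\gamma-1)\pi^\star)$. Committed spend satisfies it with $\tau=1$. Define
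$$e_1(\gamma)=1,\qquad e_N(\gamma)=\Big(1+\frac{\gamma}{N-1}\Big)^{N-1}\ \ (1<N<\infty),\qquad e_\infty(\gamma)=e^\gamma .$$

Our example has a parameter $a\in[0,1)$. Given $m=\lambda/K$, let
$$c=\sqrt m,\qquad u(q)=a\,g(q/m)+(1-a)\,g(q),\qquad\text{where } g(q)=\frac{\sqrt q}{1+\sqrt q}.\tag{3}$$
This satisfies all the assumptions of Section 2.

**Theorem 2.** *Fix $\gamma\ge1$ and $N\in\{1,2,\dots,\infty\}$.*

*(i) In every environment, some robustly optimal mechanism with at most $N$ contracts satisfies (2) with $\tau=1/e_N(\gamma)$.*

*(ii) Fix $a\in[0,1)$ and $\tau<1/e_N(\gamma)$. If $m$ is sufficiently small then, whatever $K$ is, no mechanism with at most $N$ contracts satisfies (2) in environment (3).*

The limit $m\to0$ can be reached with $K$ fixed and $\lambda\to0$, or with $\lambda$ fixed and many services. Together, the two theorems give exact constants.

**Corollary 1.** *The following statements hold over the class of all environments, and also for each fixed $K$.*

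*(a) The supremum of $R_N/\Delta$ is $1/e_N(1)$. This equals $1$ for $N=1$, $(1-1/N)^{N-1}$ for $1<N<\infty$, and $1/e$ for $N=\infty$.*

*(b) $R_1\le eR_\infty$, and $e$ cannot be replaced by a smaller constant.*

*(c) For $\gamma>1$, the supremum of $\Gamma_1$ over environments with $\Gamma_\infty\le\gamma$ is $1+(\gamma-1)e^\gamma$. For finite $N$, the supremum of $\Gamma_N$ over these environments is at least $\big((\gamma-1)e^\gamma\big)^{1/N}-1$.*

Thus no fixed number of contracts removes the exponential loss in the competitive ratio.

The example works through rare bursts of demand. A tariff cannot charge for bursts through a fixed fee, because a buyer with steady demand would refuse it. Nor can it charge much through usage prices, because a burst can occur at any of many scales. A menu instead lets the buyer pay in advance for the right to burst, and this does not require the seller to know the scale.

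We turn to the second simplification. Call a contract *pooled* if no type gains by reporting some $\theta'$ and then redividing the total $\sum_iq_i(\theta')$ among the services. A mechanism is pooled if all its contracts are. This includes every menu of committed spend contracts, and every menu of nonlinear prices for total usage.

**Theorem 3.** *Fix $K\ge2$ and $\lambda\in(0,K)$, and let $p=\frac12\min\{\lambda,1-m\}$. There is a constant $B=B(K,\lambda)$ such that, for arbitrarily large $L$, one can choose $c$ and $u$ for which*

*(i) a tariff that prices each service separately has regret at most $K(1+\log L)$;*

*(ii) every pooled mechanism has regret at least $pL/2-B$.*

## 4. The Proof of Theorem 1

A tariff must be profitable against each distribution $G$ and acceptable to each distribution $F$. We first treat one such pair, by following the given mechanism along the segment from $F$ to $G$. We then pass to finitely many distributions by separation, and to all of them by compactness.

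Fix a mechanism with guarantee $(\gamma,r)$ on a convex set $\mathcal F$. The profit required of the tariff is the affine function
$$\varphi(G)=\frac{S(G)-e^\gamma r}{1+(\gamma-1)e^\gamma}.$$
Let $y^c$ be the contract that supplies the efficient quantities at cost, so $U_{y^c}=S$ and $\Pi_{y^c}=0$.

**Lemma 2.** *For all $F,G\in\mathcal F$ and $\varepsilon>0$, there is a contract $y$, either $y^c$ or a contract of the mechanism, with*
$$\Pi_y(G)+U_y(F)>\varphi(G)-\varepsilon.$$

The left side is the profit from $G$ after adding the largest fee that $F$ accepts.

*Proof.* For $\alpha\in[0,1]$, let $H_\alpha=(1-\alpha)F+\alpha G$, let $y_\alpha$ be its contract, and let $V(\alpha)=U(H_\alpha)$. The function $V$ is nonnegative. It is also convex, being a maximum of affine functions.

Let $P$ be the supremum of $\Pi_y(G)+U_y(F)$ over $y^c$ and the contracts $y_\alpha$ with $0<\alpha<1$. We must show that $P\ge\varphi(G)$, so we may assume that $P$ is finite. The contract $y^c$ gives $P\ge S(F)$. Put
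$$\rho=S(G)-P,\qquad b=(\gamma-1)P+r.$$
Then $S(H_\alpha)\le P+\alpha\rho$, and the guarantee implies
$$\gamma\,[S(H_\alpha)-\Pi(H_\alpha)]\le(\gamma-1)S(H_\alpha)+r\le b+(\gamma-1)\alpha\rho.\tag{4}$$

Let $\alpha\in(0,1)$ be a point where $V$ is differentiable. The affine function $\alpha'\mapsto U_{y_\alpha}(H_{\alpha'})$ supports $V$ at $\alpha$, so
$$U_{y_\alpha}(F)=V(\alpha)-\alpha V'(\alpha).$$
We have $\Pi_{y_\alpha}(F)\le S(F)-U_{y_\alpha}(F)$ by (1), and $\Pi_{y_\alpha}(G)\le P-U_{y_\alpha}(F)$ by the definition of $P$. Averaging with weights $1-\alpha$ and $\alpha$ gives
$$S(H_\alpha)-\Pi(H_\alpha)\ge\alpha\rho+V(\alpha)-\alpha V'(\alpha).$$
Combining this with (4) and dividing by $\alpha^2$,
$$\gamma\Big(\frac{V(\alpha)}{\alpha}\Big)'\ge\frac{\rho}{\alpha}-\frac{b}{\alpha^2}.$$

Integrate over $[e^{-\gamma},1)$. By convexity, $V$ is locally Lipschitz there and $V(1-)\le V(1)$. Since $V(e^{-\gamma})\ge0$, we obtain
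$$\gamma V(1)\ge\gamma\rho-b(e^\gamma-1).$$
On the other hand, (1) and (4) at $\alpha=1$ give $\gamma V(1)\le b+(\gamma-1)\rho$. Hence $\rho\le e^\gamma b$, which rearranges to $P\ge\varphi(G)$. ∎

We handle the two statements of the theorem together.

- In the *mean case*, $\mathcal F$ is the set of Section 2. All contracts are admissible, and the *test distributions* are the finitely supported members of $\mathcal F$.
- In the *bounded case*, fix a bound $M$ on the quantities of the mechanism and of $y^c$. The admissible contracts are those that respect this bound, and every member of $\mathcal F$ is a test distribution.

In both cases, admissible contracts have finite payoffs under test distributions.

**Lemma 3.** *For test distributions $F_1,\dots,F_n$ and $\varepsilon>0$, there is an admissible contract $y$ with $U_y(F_j)\ge0$ and $\Pi_y(F_j)\ge\varphi(F_j)-\varepsilon$ for every $j$.*

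*Proof.* Let $Z$ be the set of matrices $(z_{ij})$ such that, for some admissible $y$,
$$z_{ij}\le U_y(F_i)+\Pi_y(F_j)-\varphi(F_j)+\varepsilon\qquad\text{for all }i,j.$$
By Lemma 1, $Z$ is convex. Suppose it contains no nonnegative matrix. Separation from the nonnegative orthant gives weights $w_{ij}\ge0$, summing to one, with $\sum w_{ij}z_{ij}\le0$ on $Z$.

Set $F=\sum w_{ij}F_i$ and $G=\sum w_{ij}F_j$. Both lie in $\mathcal F$, and $U_y(F)+\Pi_y(G)\le\varphi(G)-\varepsilon$ for every admissible $y$. This contradicts Lemma 2.

So some admissible $y$ satisfies $U_y(F_i)+\Pi_y(F_j)\ge\varphi(F_j)-\varepsilon$ for all $i,j$. Add the constant $\min_iU_y(F_i)$ to its transfers. ∎

*Proof of Theorem 1.* We first bound the contracts of Lemma 3, uniformly over finite families and over $\varepsilon\le1$. Choose $b_0\ge0$ with $\varphi-1\ge-b_0$ on $\mathcal F$. In the bounded case, let $\Theta_0=\Theta$; quantities are already at most $M$.

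In the mean case, let $\Theta_0$ consist of $0$, $\mathbf 1$ and the support points of the family. Each $\theta\in\Theta_0$ has probability at least $p_0=\min\{m,1-m\}$ under some member of $\mathcal F$ supported on $\{\theta,0\}$ or on $\{\theta,\mathbf 1\}$. Add these members to the family before applying Lemma 3. Under each of them, the sum of the two parties' expected payoffs is at least $-b_0$. The realized sum never exceeds $Ks(1)$. Therefore
$$\sum_i\big[u(q_i(\theta))-cq_i(\theta)\big]\ge-\frac{b_0+Ks(1)}{p_0}\qquad\text{for }\theta\in\Theta_0.$$
Since $u(q)-cq\to-\infty$, quantities on $\Theta_0$ are bounded by a constant $M$ that does not depend on the family.

In either case, truthful reporting implies that transfers on $\Theta_0$ differ by at most $Ku(M)$. Their expectation under $F_1$ lies in $[-b_0,Ku(M)]$. Thus $y(\Theta_0)$ lies in a fixed compact box $X\subset\mathbb R^K_+\times\mathbb R$.

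Let $\mathcal O$ be the space of nonempty compact subsets of $X$. It is compact in the Hausdorff metric. Each $O\in\mathcal O$ defines a contract in which every type takes its favorite element, with ties broken for the seller and then lexicographically.

If $O_k\to O$, the buyer's realized payoffs converge uniformly. Every limit point of a type's choices is optimal for that type in $O$, so realized profit is upper semicontinuous in $O$. By Fatou's lemma, the sets
$$A(F,\varepsilon)=\{O\in\mathcal O:\ U_O(F)\ge0,\ \Pi_O(F)\ge\varphi(F)-\varepsilon\}$$
are closed.

As $F$ ranges over test distributions and $\varepsilon$ over $(0,1]$, these sets have the finite intersection property. Indeed, take $y$ as above and let $O$ be the closure of $y(\Theta_0)$. Each type in $\Theta_0$ obtains the same payoff from $O$ as from $y$, and yields at least the same profit. By compactness, one $O$ satisfies $U_O(F)\ge0$ and $\Pi_O(F)\ge\varphi(F)$ for every test distribution. This finishes the bounded case.

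In the mean case, take any $F\in\mathcal F$. The mean of a bounded random vector lies in the convex hull of its range. So some finitely supported distribution gives the same values as $F$ to $\mathbb E\sum_i\theta_i$, $S$, $U_O$ and $\Pi_O$. It is a test distribution, and the two inequalities therefore hold at $F$. ∎

## 5. The Proof of Theorem 2

We first construct the menus. We then show that, in environment (3), any finite collection of contracts fails to price bursts of some size. The lower bound follows by mixing that burst distribution with steady demand.

*Proof of Theorem 2(i).* Write $D=S(F)-\pi^\star\in[0,\Delta]$ and $\tau=1/e_N(\gamma)$. Consider two contracts.

- The first supplies $q^\star=(u')^{-1}(c/m)$ of each service for the payment $\lambda u(q^\star)$. The buyer's expected payoff is $0$.
- The second is $y^c$ with a fee of $\pi^\star$. The buyer's expected payoff is $D$.

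Each earns $\pi^\star$. Mix them by Lemma 1, with weight $w\in[0,1]$ on the second, and add a fee $f$. The buyer then obtains $wD-f$ and the seller at least $\pi^\star+f$. It suffices to find a menu of pairs $(w,f)$, containing $(0,0)$, from which the buyer chooses $f\ge(D-\tau\Delta)_+/\gamma$.

For $N=1$, offer $(0,0)$.

For $1<N<\infty$ and $j=0,\dots,N-1$, let
$$D_j=\tau\Delta\Big(1+\frac\gamma{N-1}\Big)^j,\qquad w_j=\frac j{N-1},\qquad f_j=\frac{D_j-\tau\Delta}{\gamma}.$$
Moving from $j$ to $j+1$ changes the buyer's payoff by $(D-D_j)/(N-1)$. Since $D_{N-1}=\Delta$, there is a least $j$ with $D\le D_j$. This choice is optimal, and its fee is large enough.

For $N=\infty$, offer each $w\in[0,1]$ at the fee $f(w)=\tau\Delta(e^{\gamma w}-1)/\gamma$. The buyer chooses $w=0$ if $D\le\tau\Delta$. Otherwise he chooses $w$ with $\tau\Delta e^{\gamma w}=D$ and pays $(D-\tau\Delta)/\gamma$. ∎

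We now work in environment (3). From $1-q^{-1/2}\le g(q)\le\min\{1,\sqrt q\}$ we get
$$g(q)\le u(q)\le\min\{1,\ a+\sqrt q\}.$$
Let $\eta=m^{1/4}$. Then
$$a-2m^{1/6}\le\frac{s(m)}m\le a+\frac{\sqrt m}4,\qquad 1-2m^{1/12}\le\frac{s(z)}z\le1\quad\text{for }z\in[\eta,1].\tag{5}$$
The upper bounds follow from those on $u$. For the lower bounds, use the quantities $m^{2/3}$ and $m^{-1/6}$, respectively. In particular, $\pi^\star/\lambda\to a$ and $\Delta/\lambda\to1-a$ as $m\to0$.

**Lemma 4.** *Let $N$ be finite and $\varepsilon=3m^{1/12}+4N/\log(1/m)$. For any collection of at most $N$ contracts in environment (3), there is $G\in\mathcal F$ with $S(G)\ge(1-\varepsilon)\lambda$ such that every contract $y$ in the collection satisfies*
$$\Pi_y(G)+U_y(F_0)\le\pi^\star+\varepsilon\lambda.$$

*Proof.* For $z\in[\eta,1]$, let $G_z$ put probability $\eta$ on $m\mathbf 1$, probability $(1-\eta)m/z$ on $z\mathbf 1$, and the rest on $0$. Then $G_z\in\mathcal F$. By (5),
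$$S(G_z)\ge(1-\eta)(1-2m^{1/12})\lambda\ge(1-\varepsilon)\lambda.$$

Fix a contract $y$. For the type $z\mathbf 1$, let $x(z)$ be the average of $u(q_i)$ across services and let $\bar t(z)$ be the transfer divided by $K$. Put $v(z)=zx(z)-\bar t(z)$. Truthful reporting gives $v(z)-v(0)=\int_0^zx$ and $\bar t(z)\ge\bar t(0)$. Define
$$h_y(z)=\frac{\bar t(z)-\bar t(0)}z\ge0.$$
Almost everywhere,
$$\frac{d}{dz}\,\frac{v(z)-v(0)}z=\frac{h_y(z)}z.$$
The differentiated function takes values in $[0,1]$, because $x$ does. Hence $\int_\eta^1h_y(z)\,dz/z\le1$. Summing over the collection, we find a single $z\in[\eta,1]$ at which every contract satisfies
$$h_y(z)\le\frac{N}{\log(1/\eta)}=\frac{4N}{\log(1/m)}.$$

Take $G=G_z$. Expected revenue per service is
$$\eta\,\bar t(m)+(1-\eta)\big[\bar t(0)+mh_y(z)\big]\le\bar t(m)+mh_y(z).$$
Since $q\ge(u(q)-a)_+^2$, Jensen's inequality shows that expected cost per service is at least $\eta c\,(x(m)-a)_+^2$. Also $U_y(F_0)/K=mx(m)-\bar t(m)$. Therefore
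$$\frac{\Pi_y(G)+U_y(F_0)}K\le mx(m)-\eta c\,(x(m)-a)_+^2+mh_y(z)\le m\Big(a+\frac{m^{1/4}}4+h_y(z)\Big).$$
Multiply by $K$ and use $a\le\pi^\star/\lambda+2m^{1/6}$. ∎

*Proof of Theorem 2(ii).* First let $N$ be finite, and suppose a mechanism with at most $N$ contracts satisfies (2). Since $\Pi(F_0)\le\pi^\star$, we have $\tau\ge0$. Take $G$ from Lemma 4 and define
$$\Delta'=S(G)-\pi^\star,\qquad\sigma=\frac{\tau\Delta+\gamma\varepsilon\lambda}{\Delta'}.$$
We have $\Delta-\varepsilon\lambda\le\Delta'\le\Delta$. So $\sigma\to\tau$ as $m\to0$, uniformly in $K$ and the mechanism. For small $m$, therefore, $0<\sigma<1/e_N(\gamma)$.

Let $H_\alpha=(1-\alpha)F_0+\alpha G$, with contract $y_\alpha$. Put $V(\alpha)=U(H_\alpha)$ and $f(\alpha)=-U_{y_\alpha}(F_0)$. By (1) and Lemma 4,
$$\Pi(H_\alpha)\le\pi^\star+\varepsilon\lambda+f(\alpha).$$
Comparing this with (2) gives
$$\gamma f(\alpha)\ge\Delta'(\alpha-\sigma).\tag{6}$$
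At $\alpha=1$, (1) and (2) give
$$\gamma V(1)\le\Delta'\big(\gamma-(1-\sigma)\big).\tag{7}$$

The function $V$ is nonnegative and is a maximum of at most $N$ affine functions. In the interior of each linear piece, $f$ equals minus the intercept of that piece. On the first piece, $f=-V(0)\le0$, so by (6) this piece ends at or before $\sigma<1$. For $N=1$ this is already a contradiction.

For $N>1$, we can choose $\sigma=\alpha_0<\dots<\alpha_n=1$, with $n\le N-1$, such that $V$ is affine on each $[\alpha_{j-1},\alpha_j]$. Let $-f_j$ be its intercept there. By (6), $\gamma f_j\ge\Delta'(\alpha_j-\sigma)$. Hence
$$
\begin{aligned}
\gamma V(1)\ge\gamma\Big(V(1)-\frac{V(\sigma)}\sigma\Big)&=\sum_{j=1}^n\gamma f_j\Big(\frac1{\alpha_{j-1}}-\frac1{\alpha_j}\Big)\\
&\ge\Delta'\Big[\sum_{j=1}^n\Big(\frac{\alpha_j}{\alpha_{j-1}}-1\Big)-(1-\sigma)\Big].
\end{aligned}
$$
With (7), this yields $\sum_j(\alpha_j/\alpha_{j-1}-1)\le\gamma$. By the inequality of arithmetic and geometric means,
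$$\frac1\sigma=\prod_{j=1}^n\frac{\alpha_j}{\alpha_{j-1}}\le\Big(1+\frac\gamma n\Big)^n\le e_N(\gamma).$$
This contradicts $\sigma<1/e_N(\gamma)$.

Now let $N=\infty$. A mechanism satisfying (2) has guarantee $(\gamma,\ \tau\Delta-(\gamma-1)\pi^\star)$. Theorem 1 gives a tariff with guarantee $(\gamma',\ e^\gamma\tau\Delta-(\gamma'-1)\pi^\star)$, where $\gamma'=1+(\gamma-1)e^\gamma$. This tariff satisfies (2) with parameters $\gamma'$ and $e^\gamma\tau<1$. The case $N=1$ excludes it for small $m$. ∎

*Proof of Corollary 1.* Part (a) is Theorem 2 with $\gamma=1$. The upper bounds in (b) and (c) follow from Theorem 1. In environment (3), $R_1/\Delta\to1$ as $m\to0$, while $R_\infty\le\Delta/e$. This proves (b).

For the lower bounds in (c), take any $\beta\ge1$ with $(\beta-1)e_N(\beta)<(\gamma-1)e^\gamma$. Choose $a\in(0,1)$ such that
$$(\beta-1)e_N(\beta)<\frac{1-a}a<(\gamma-1)e^\gamma.$$
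Recall that $\Delta/\pi^\star\to(1-a)/a$. For small $m$, the right inequality gives $e^{-\gamma}\Delta-(\gamma-1)\pi^\star<0$. So $\Gamma_\infty\le\gamma$ by Theorem 2(i).

Guarantee $(\beta,0)$ is (2) with parameters $\beta$ and $\tau=(\beta-1)\pi^\star/\Delta$. By the left inequality, this $\tau$ converges to a limit below $1/e_N(\beta)$. So $\Gamma_N\ge\beta$ for small $m$, by Theorem 2(ii). Both claims follow, because $e_1=1$ and $(\beta-1)e_N(\beta)<(1+\beta)^N$. ∎

## 6. The Proof of Theorem 3

We choose preferences under which most of the surplus is created at a thin margin over cost. Separate prices collect almost all of it. Under pooling, a buyer who needs two services can take an allowance meant for one, split it, and generate nearly twice the surplus.

Let $c=1$ and $\delta>0$. Let $u$ be the inverse of
$$C(x)=x-W(x),\qquad\text{where }W(x)=\log(1+x)-\delta x^2.$$
The function $C$ is strictly increasing and strictly convex on $\mathbb R_+$, with $C(0)=C'(0)=0$ and $C'(\infty)=\infty$. So $u$ satisfies the assumptions of Section 2, and $u(0)=0$. In terms of the utility level $x=u(q)$,
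$$s(z)=\max_{x\ge0}\{W(x)-(1-z)x\}.$$
Let $L=s(1)=\max W$. It tends to infinity as $\delta\to0$, and we assume $L>1$. The formula for $W$ gives two bounds, neither of which depends on $\delta$:
$$W(x')\ge W(x)-\log\beta\quad\text{if }\beta\ge1\text{ and }x/\beta\le x'\le x,\tag{8}$$
$$s(z)\le\log\frac1{1-z}\quad\text{if }0\le z<1.\tag{9}$$

*Proof of Theorem 3(i).* Charge $q/L+(1-1/L)u(q)$ for $q$ units of each service. Suppose the buyer's value for a service is $z$ and he chooses the utility level $x$. He obtains $W(x)/L-(1-z)x$, and the seller earns $(1-1/L)W(x)$. He may choose $x=0$, so he is willing to participate.

Let $\hat x$ be his choice and $x^e$ the efficient level. He could have chosen $x^e/L$. By (8),
$$W(\hat x)\ge W(\hat x)-L(1-z)\hat x\ge W(x^e/L)-(1-z)x^e\ge s(z)-\log L.$$
Since $s(z)\le L$, the profit from this service is at least $s(z)-1-\log L$. Sum over services and take expectations. ∎

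*Proof of Theorem 3(ii).* Define
$$\ell=\frac{\lambda-p}{K(1-p)},\qquad\ell'=\frac{\lambda-2p}{K(1-p)},\qquad\xi=2\ell-\ell'=\frac m{1-p}.$$
The choice of $p$ ensures $0\le\ell'<\ell<\xi<1$. Consider two members of $\mathcal F$.

- $F$ draws $(1,0,\dots,0)$ with probability $p$, and $\ell\mathbf 1$ otherwise.
- $G$ draws $(1,1,0,\dots,0)$ with probability $p$, and $\ell'\mathbf 1$ otherwise.

Fix a pooled mechanism. In the contract $y_F$, let $Q$ be the total quantity of type $(1,0,\dots,0)$, and let $x_1,\dots,x_K$ be the utility levels of type $\ell\mathbf 1$. Put $x=u(Q)$. Since $U(F)\ge0$, profit is at most the surplus generated:
$$\Pi(F)\le pW(x)+(1-p)\sum_i\big[\ell x_i-C(x_i)\big].\tag{10}$$

The buyer $G$ can take $y_F$. When his demand is low, he can report $\ell\mathbf 1$. When it is high, he can report $(1,0,\dots,0)$ and split $Q$ equally between his two services. Each then has utility level $x'=u(Q/2)\in[x/2,x]$. Because $2C(x')=C(x)$, (8) gives
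$$2x'-x=2W(x')-W(x)\ge W(x)-2\log2.$$
The type $(1,0,\dots,0)$ values its own allocation at most $x$. Using $U(F)\ge0$ again,
$$U(G)\ge p\,[W(x)-2\log2]-(1-p)(\ell-\ell')\sum_ix_i.\tag{11}$$

We have $S(F)\ge pL$, and $S(G)-\Pi(G)\ge U(G)$ by (1). Combining these with (9), (10) and (11),
$$
\begin{aligned}
[S(F)-\Pi(F)]+[S(G)-\Pi(G)]&\ge pL-2p\log2-(1-p)\sum_i\big[\xi x_i-C(x_i)\big]\\
&\ge pL-1-K\log\frac1{1-\xi}.
\end{aligned}
$$
One of the two regrets is at least half of this bound. Take $B=\frac12\big(1+K\log\frac1{1-\xi}\big)$. ∎

## 7. Conclusion

Both simplifications in the committed spend mechanism are free for a seller who cares only about worst-case profit. They differ sharply once profit is compared with surplus. Ignoring the demand distribution multiplies minimax regret by at most $e$, a constant that is sharp, although it can worsen the competitive ratio exponentially. Pooling usage across services admits no constant bound even for regret.

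Two questions remain open. Our examples establish sharpness as $\lambda/K\to0$, and we have not determined the best constants for a fixed value of $\lambda/K$. Also, for $1<N<\infty$, Corollary 1 implies that the worst-case value of $R_N/R_\infty$ is at least $e(1-1/N)^{N-1}$. We do not know whether this bound is exact.

## References

Anunrojwong, J., S. R. Balseiro and O. Besbes (2023): "Robust Auction Design with Support Information," *ACM Conference on Economics and Computation*.

Balseiro, S. R., A. Kim and D. Russo (2021): "On the Futility of Dynamics in Robust Mechanism Design," *Operations Research*, 69, 1767–1783.

Bergemann, D. and R. Deb (2025): "Robust Pricing for Cloud Computing," arXiv preprint, February 2025.

Bergemann, D., T. Heumann and S. Morris (2023): "The Optimality of Constant Mark-Up Pricing," arXiv:2301.13827.

Bergemann, D. and K. H. Schlag (2008): "Pricing without Priors," *Journal of the European Economic Association*, 6, 560–569.

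Börgers, T. (2017): "(No) Foundations of Dominant-Strategy Mechanisms: A Comment on Chung and Ely (2007)," *Review of Economic Design*, 21, 73–82.

Courty, P. and H. Li (2000): "Sequential Screening," *Review of Economic Studies*, 67, 697–717.

Eren, S. S. and C. Maglaras (2010): "Monopoly Pricing with Limited Demand Information," *Journal of Revenue and Pricing Management*, 9, 23–48.

Kambhampati, A. (2026): "Lexicographic Robustness and the Efficiency of Optimal Mechanisms," arXiv:2604.06105.

Sanguanmoo, S. (2027): "Robustness and Simple Contracts in Sequential Screening," arXiv:2612.50867.

Savage, L. J. (1971): "Elicitation of Personal Probabilities and Expectations," *Journal of the American Statistical Association*, 66, 783–801.

Tang, Z. G., Y. Tao and S. Wang (2026): "Pricing with an Informed Buyer," arXiv:2602.18038.

van Eck, T. S. G., P. Kleer and J. S. H. van Leeuwaarden (2026): "Mean-Variance Finite-Menu Pricing," arXiv:2611.36348.

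Wang, S. (2025): "The Power of Simple Menus in Robust Selling Mechanisms," *Management Science*, doi:10.1287/mnsc.2023.03738.
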